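\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\title[Holding the Average at the Origin]{Holding the Average at the Origin:\\ Structural Conditions for Linear Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Averaged controllability lets the average state of a linear ensemble pass through a target at a given instant. We ask which sparsity patterns admit an ensemble whose average can be steered to the origin and then kept there, by an unconstrained input that may stay on. We prove that this is possible from every initial profile if and only if the pattern satisfies Lin's conditions after each input is joined to all the states it can reach. If the average need only stay arbitrarily close to the origin on finite time intervals, the criterion is accessibility together with the same condition on the acyclic core. If, in addition, all individuals start from a common state, the criterion is accessibility together with a cover of the core by one path from each input. Exact holding from common states is characterized by such a cover for acyclic patterns, and is NP-hard to decide in general.
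\end{abstract}

\maketitle

\section{Introduction}

A linear ensemble is a family of linear systems that all receive the same input. Zuazua~\cite{Z} proposed to control only the average of their states, and gave a rank test for this property. Gharesifard and Chen~\cite{GC} then asked which sparsity patterns admit an averaged controllable ensemble, in analogy with Lin's theory for a single system~\cite{Lin}.

The answer depends on the \emph{core} of the associated digraph, which consists of the nodes that no cycle can reach. An accessible single-input pattern is structurally averaged controllable exactly when its core has a spanning path~\cite{CG}. For several inputs, Neshaei Moghaddam, Chen, and Gharesifard~\cite[Theorem~3.7]{MCG} showed that the state nodes of the core must instead be matched to distinct pairs consisting of an input and a path length. They also considered covering the core by one path from each input, and showed that this is more than is needed~\cite[Example~3.9]{MCG}.

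These results concern one instant. A single system that reaches the origin stays there once the input is switched off. An ensemble with zero average is usually still in motion, and its average drifts away again. Lazar and Loh\'eac~\cite{LL} gave an algebraic test for keeping the output of a given finite-dimensional system at a target, and applied it to averages. The related problem of zeroing an output goes back to~\cite{BPW}. To our knowledge, the structural question has not been asked: \emph{which sparsity patterns admit an ensemble whose average can be brought to the origin and held there?}

In this paper, we treat four versions of this question. The average is held either exactly and forever, or approximately on finite intervals. The initial profile is either arbitrary, as in~\cite{MCG}, or the same for all individuals. In each version the input is unconstrained and may stay on. Let $\widehat G$ be obtained from the digraph $G$ by joining each input to every state it can reach. Accessibility is always necessary, and for accessible $G$ with core $G^*$ our results are as follows.

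\begin{center}
\begin{tabular}{lll}
\toprule
 & arbitrary initial profile & common initial state\\
\midrule
exact & Lin's conditions for $\widehat G$ & NP-hard to decide\\
approximate & Lin's conditions for $\widehat{G^*}$ & $G^*$ has a path cover\\
\bottomrule
\end{tabular}
\end{center}

The upper left entry is the main result. It says that, for exact holding, differences among the individuals let an input act at a distance and give no further advantage. In particular, the part of the graph outside the core matters, unlike in~\cite{CG,MCG}. The lower right entry identifies a control problem whose exact answer is the covering condition set aside in~\cite{MCG}.

Section~\ref{sec:prelim} fixes notation and formulates the problem. Section~\ref{sec:main} opens with an assignment result for acyclic graphs, states the theorems, and proves necessity and then sufficiency. Section~\ref{sec:conclusion} concludes.

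\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
For a matrix or vector $M$, we write $M_S$ for its rows indexed by $S$, and $M_{SS'}$ for its block with rows $S$ and columns $S'$. The standard basis vectors are $e_j$. Convolution on $[0,\infty)$ is denoted by $*$, and the Laplace transform of $f$ by $\hat f$. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

\subsection{Graph-theoretic notation}
As in~\cite{MCG}, $\G_{n,m}$ is the set of digraphs with state nodes $V_\alpha=\{\alpha_1,\dots,\alpha_n\}$ and input nodes $V_\beta=\{\beta_1,\dots,\beta_m\}$, where $m\ge1$ and no edge enters a $\beta$-node. Self-loops are allowed. We write $vw$ for an edge from $v$ to $w$, and identify nodes with their indices when indexing matrices.

If there is a walk of positive length from $v$ to $w$, then $v$ is a \emph{predecessor} of $w$ and $w$ is a \emph{successor} of $v$. For $S\subseteq V_\alpha$, set
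\begin{align*}
N_\alpha(S)&:=\{v\in V_\alpha: v\text{ is an in-neighbor of a node of }S\},\\
P_\beta(S)&:=\{v\in V_\beta: v\text{ is a predecessor of a node of }S\}.
\end{align*}
The digraph $G$ is \emph{accessible} if every $\alpha$-node has a $\beta$-predecessor. Its \emph{core} $G^*$ is the subgraph induced by the nodes that cannot be reached from a cycle~\cite{CG}, and $V_\alpha^*$ is its set of $\alpha$-nodes. The core is acyclic and contains all predecessors of its nodes.

\begin{definition}
The {\bf input closure} $\widehat G$ is obtained from $G$ by adding an edge from each $\beta$-node to each of its successors. A {\bf path cover} of $G$ consists of $m$ paths, one starting at each $\beta$-node, that together visit every $\alpha$-node. The paths may overlap and may have length zero.
\end{definition}

\subsection{Problem formulation}
We keep the setting of~\cite{MCG}. Thus $\mu$ is a Borel probability measure on a manifold $\Sigma$, absolutely continuous on a nonempty open subset $\mathcal O$ of its support. We use only that $\mu(\mathcal O)>0$ and that $\mu|_{\mathcal O}$ is nonatomic. We write $\E$ for integration against $\mu$. The ensemble is
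\begin{equation}\label{eq:sys}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad\sigma\in\Sigma,
\end{equation}
where $A:\Sigma\to\R^{n\times n}$ and $B:\Sigma\to\R^{n\times m}$ are bounded and measurable. An input is \emph{admissible} if it is locally integrable. The \emph{profile} is $\chi(t):=x(t,\cdot)$, and the \emph{average} is $\bar\chi(t):=\E[\chi(t)]$. Initial profiles are bounded and measurable. We have
\begin{equation}\label{eq:avg}
\bar\chi(t)=\E[e^{At}\chi(0)]+(K*u)(t),\qquad K(t):=\E[e^{At}B].
\end{equation}
For large $|s|$, define
\[
\Phi(s):=\E[(sI-A)^{-1}],\qquad H(s):=\hat K(s)=\E[(sI-A)^{-1}B].
\]
If $\chi(0)$ is constant in $\sigma$, then the average depends on $(A,B)$ only through $\Phi$ and $H$.

The entries $A_{jk}$ and $B_{ji}$ are the \emph{weights} of the edges $\alpha_k\alpha_j$ and $\beta_i\alpha_j$. The set $\V(G)$ consists of the pairs whose weights vanish on all non-edges of $G$.

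\begin{definition}
The pair $(A,B)$ is {\bf averaged holdable} if, for every initial profile and every $T>0$, some admissible input gives $\bar\chi(t)=0$ for all $t\ge T$. It is {\bf approximately averaged holdable} if, for every initial profile, all $0<T<T'$, and every $\delta>0$, some admissible input gives $\|\bar\chi(t)\|\le\delta$ on $[T,T']$.

We add the words {\bf from common states} when only constant initial profiles are considered. A digraph $G$ has one of these properties {\bf structurally} if some pair in $\V(G)$ has it.
\end{definition}

An averaged holdable pair is averaged controllable, because the first term of~\eqref{eq:avg} can take any value at time $T$. We will use the following classical result of Lin~\cite{Lin}, extended to several inputs in~\cite{SP}.

\begin{lemma}\label{lem:lin}
The set $\V(G)$ contains a constant controllable pair if and only if $G$ is accessible and the $\alpha$-nodes can be matched to pairwise distinct in-neighbors. In that case, all constant weights outside a proper algebraic set give a controllable pair.
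\end{lemma}

We call the two graph conditions in this lemma \emph{Lin's conditions}.

\section{Main results and proofs}\label{sec:main}

\subsection{Response assignment on acyclic graphs}
For acyclic graphs, \cite[Theorem~3.1]{MCG} assigns $H$ freely, subject to the available path lengths. We need to assign $\Phi$ at the same time. As in that paper, each path receives its own part of the parameter space. Here, signs are used to remove the contributions of all its proper subpaths.

To a path of length $\ell\ge1$, associate the monomial $s^{-\ell}$ if it starts at a $\beta$-node, and $s^{-\ell-1}$ if it starts at an $\alpha$-node.

\begin{proposition}\label{prop:assign}
Let $G$ be acyclic. For each $\alpha$-node $h$ and each node $v\ne h$, prescribe a real linear combination of the monomials of the paths from $v$ to $h$. Then some pair in $\V(G)$ has these combinations as the $(h,v)$-entries of $[\Phi\ H]$, and has $\Phi_{hh}=1/s$ for all $h$. The pair can be chosen to vanish outside any given subset of $\mathcal O$ of positive measure.
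\end{proposition}

\begin{proof}
Acyclicity gives $\Phi_{hh}=1/s$ for every pair. Contributions from disjoint parts of $\Sigma$ add. It therefore suffices to produce, on a set of measure $p>0$, a multiple $\gamma$ of the monomial of one path $\tau$ from $v$ to $h$, and no other off-diagonal term.

Split this set into equal parts so as to obtain independent uniform signs $d_w$, one for each node $w\ne h$ of $\tau$. Put $d_h:=\gamma d_v/p$. Give each edge $ww'$ of $\tau$ the weight $d_{w'}/d_w$, and all other edges the weight zero. The product of the weights along the subpath from $w$ to $w'$ is $d_{w'}/d_w$. Its integral is $\gamma$ if $(w,w')=(v,h)$, and zero for every other subpath of positive length.
\end{proof}

\begin{corollary}\label{cor:chains}
An acyclic digraph with a path cover is structurally averaged holdable from common states.
\end{corollary}

\begin{proof}
Assign each $\alpha$-node $h$ to one covering path that visits it. Suppose that this path starts at $\beta_{i(h)}$ and reaches $h$ after $k(h)$ steps. By Proposition~\ref{prop:assign}, we can arrange that the only nonzero entries of $[\Phi\ H]$ are
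\[
H_{h,i(h)}=s^{-k(h)},\qquad \Phi_{hj}=s^{-(k(h)-k(j)+1)}\quad\text{if }i(j)=i(h),\ k(j)\le k(h).
\]
Consider the $m$ chains of integrators
\begin{equation}\label{eq:chains}
\dot z_{i,1}=u_i,\qquad \dot z_{i,k}=z_{i,k-1}\quad(2\le k\le n).
\end{equation}
Given a common state $x^0$, set $z_{i(h),k(h)}(0)=x^0_h$, and start the other variables at zero. Then $\bar\chi_h=z_{i(h),k(h)}$ for every input. Since~\eqref{eq:chains} is controllable, we can steer it to zero at time $T$ and switch the input off.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{thm:main}
For $G\in\G_{n,m}$, the following are equivalent:
\begin{enumerate}
\item $G$ is structurally averaged holdable.
\item $G$ is accessible, and there is a pair in $\V(G)$ for which every initial profile has an admissible input giving $\bar\chi(t)\to0$ as $t\to\infty$.
\item $\widehat G$ satisfies Lin's conditions. Equivalently, $G$ is accessible and every $S\subseteq V_\alpha$ satisfies
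\begin{equation}\label{eq:hall}
|S|\le|N_\alpha(S)|+|P_\beta(S)|.
\end{equation}
\end{enumerate}
If these hold, the pair in \textup{(1)} can be chosen to take finitely many values.
\end{theorem}

The two forms of item~(3) are equivalent by Hall's theorem. The next two theorems treat the other versions of the problem.

\begin{theorem}\label{thm:approx}
Let $G\in\G_{n,m}$.
\begin{enumerate}
\item $G$ is structurally approximately averaged holdable if and only if it is accessible and~\eqref{eq:hall} holds for every $S\subseteq V_\alpha^*$.
\item $G$ is structurally approximately averaged holdable from common states if and only if it is accessible and $G^*$ has a path cover.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hard}
An acyclic digraph is structurally averaged holdable from common states if and only if it has a path cover. For general digraphs, with $m$ part of the problem instance, deciding this property is NP-hard. This holds even if all cycles have length two and are pairwise node-disjoint.
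\end{theorem}

Before the proofs, we record two consequences and compare the conditions.

\begin{corollary}
Let $G\in\G_{n,m}$.
\begin{enumerate}
\item If $m=1$, both properties in Theorem~\ref{thm:approx} are equivalent to structural averaged controllability.
\item Let $r$ be the generic rank of the pattern of $A$. If $G$ is structurally averaged holdable, then $m\ge n-r$. The converse holds if $V_\alpha$ induces a strongly connected subgraph and every input has an out-neighbor, even when all inputs enter at one node.
\end{enumerate}
\end{corollary}

\begin{proof}
For $m=1$, each core condition says that $G^*$ has a spanning path. With accessibility, this is the criterion of~\cite{CG} and~\cite[Theorem~3.7 and Corollary~3.8]{MCG}. Item~(2) follows from~\eqref{eq:hall} and the deficiency formula $n-r=\max_S(|S|-|N_\alpha(S)|)$.
\end{proof}

\begin{example}
All four digraphs below are structurally averaged controllable.

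(a) The digraph of~\cite[Example~3.9]{MCG} has the edges $\beta_1\alpha_1$, $\beta_1\alpha_2$, $\beta_2\alpha_2$, $\alpha_2\alpha_3$, $\alpha_2\alpha_4$. It is acyclic and has no path cover, so it has none of the four holding properties.

(b) Replace $\beta_1\alpha_2$ by $\alpha_1\alpha_2$. Lin's conditions fail at $\{\alpha_3,\alpha_4\}$, but~\eqref{eq:hall} holds. To see the mechanism, suppose that $\varepsilon(\sigma)=\pm1$ has mean zero, and take
\[
\dot x_1=u_1,\qquad\dot x_2=x_1+\varepsilon u_2,\qquad\dot x_3=x_2,\qquad\dot x_4=\varepsilon x_2.
\]
The first three averages form a chain of integrators driven by $u_1$. The second derivative of $\bar\chi_4$ is $u_2+\E[\varepsilon x_1]$, and the last term is constant. Thus $u_2$ reaches $\alpha_4$ through $\alpha_2$ without moving the average of $x_2$.

(c) The digraph with edges $\beta_1\alpha_1$, $\beta_2\alpha_2$, $\alpha_1\alpha_3$, $\alpha_2\alpha_3$, $\alpha_3\alpha_4$, $\alpha_3\alpha_5$ has a path cover, but violates~\eqref{eq:hall} at $\{\alpha_1,\alpha_2,\alpha_4,\alpha_5\}$. It separates common states from arbitrary profiles.

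(d) The digraph with edges $\beta_1\alpha_1$, $\alpha_1\alpha_1$, $\alpha_1\alpha_2$, $\alpha_1\alpha_3$ has $V^*_\alpha=\varnothing$, but violates~\eqref{eq:hall} at $V_\alpha$. It separates approximate from exact holding.
\end{example}

\subsection{Proof of necessity}
Suppose that $\alpha_h$ has no $\beta$-predecessor, and start from the common state $e_h$. Then $\bar\chi_h$ is independent of the input, is real analytic, and equals $1$ at $t=0$. It cannot vanish on an interval. Hence all four properties require accessibility.

The remaining conditions come from one observation: $q$ inputs cannot cancel $q+1$ independent constant offsets.

\begin{lemma}\label{lem:obstruction}
Let $(A,B)\in\V(G)$, $S\subseteq V_\alpha$, and $q:=|P_\beta(S)|$. Suppose that there are $q+1$ initial profiles for which, with $u=0$, the vectors $\bar\chi_S(t)$ are constant in time and linearly independent.
\begin{enumerate}
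\item For one of these profiles, no admissible input gives $\bar\chi(t)\to0$.
\item If $S\subseteq V_\alpha^*$ and $0<T<T'$, then for one of these profiles, $\max_{[T,T']}\|\bar\chi\|$ has a positive lower bound independent of the input.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a matrix $L$ that sends the $q+1$ constant vectors to the standard basis of $\R^{q+1}$. Let $K':=LK_{S,P_\beta(S)}$, which has $q+1$ rows and $q$ columns. Apply any admissible input from the $j$-th profile, and let $u^j$ be its components in $P_\beta(S)$. Then
\[
y^j:=L\bar\chi_S=e_j+K'*u^j.
\]

(1) Let $Y$ have the columns $y^1,\dots,y^{q+1}$. Locally integrable functions form a commutative ring under convolution. Over this ring, the $q+1$ columns of $Y-I$ are combinations of the $q$ columns of $K'$, so the determinant of $Y-I$ is zero. If every $y^j$ tends to zero, then $Y$ is bounded, and taking Laplace transforms gives
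\[
\det\big(s\hat Y(s)-I\big)=0\qquad(s>0).
\]
This is impossible, since $s\hat Y(s)\to0$ as $s\downarrow0$. Note that no growth bound on the inputs was used.

(2) Here $K'$ is a polynomial in $t$, so $\hat K'$ is a polynomial in $1/s$. There is a nonzero polynomial row vector $p$ with $p\hat K'=0$. After dividing by a power of $s$, we may assume that $p(0)e_j\ne0$ for some $j$. Since $K'*u^j$ is a combination of iterated integrals of $u^j$, we have $p(d/dt)(K'*u^j)=0$ as distributions. Thus $p(d/dt)y^j=p(0)e_j$ on $(0,\infty)$. Pair this identity with a fixed test function of integral one supported in $(T,T')$. Integration by parts gives the lower bound.
\end{proof}

Suppose that $S$ violates~\eqref{eq:hall}, and let $q:=|P_\beta(S)|$. Let $\bar S$ consist of $S$ and its $\alpha$-predecessors, so that $P_\beta(\bar S)=P_\beta(S)$. The rows $S$ of $A_{\bar S\bar S}(\sigma)$ are supported on the columns $N_\alpha(S)$. Hence this square matrix has nullity at least $q+1$.

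Let $\Pi(\sigma)$ be the orthogonal projection onto its kernel, which is measurable in $\sigma$. The matrix $\E[\Pi]$ has eigenvalues in $[0,1]$ and trace at least $q+1$, so its rank is at least $q+1$. With $u=0$, a profile equal to $\Pi(\sigma)z$ on $\bar S$ remains constant on $\bar S$, with average $\E[\Pi]z$. Lemma~\ref{lem:obstruction} therefore applies to $\bar S$. This proves $(2)\Rightarrow(3)$ in Theorem~\ref{thm:main}, while $(1)\Rightarrow(2)$ follows from the necessity of accessibility. It also proves necessity in Theorem~\ref{thm:approx}(1), since $\bar S$ lies in the core whenever $S$ does.

For common states, we use the matching argument from Fulkerson's proof of Dilworth's theorem~\cite{F}. An \emph{antichain} is a set of $\alpha$-nodes none of which is a predecessor of another.

\begin{lemma}\label{lem:dilworth}
For acyclic $G$, the following are equivalent: \textup{(i)} $G$ has a path cover; \textup{(ii)} every antichain $S$ satisfies $|S|\le|P_\beta(S)|$; \textup{(iii)} the $\alpha$-nodes can be matched to pairwise distinct predecessors.
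\end{lemma}

\begin{proof}
A path meets an antichain at most once, so (i) implies (ii). Assume (ii), let $S\subseteq V_\alpha$, and let $S'$ be its set of $\alpha$-predecessors. Then $S\setminus S'$ is an antichain, so $|S|-|S'|\le|P_\beta(S)|$. Hall's theorem gives (iii). Finally, a matching as in (iii) arranges the $\alpha$-nodes in chains that start at distinct $\beta$-nodes. Joining consecutive nodes of each chain by paths gives (i).
\end{proof}

If $G^*$ has no path cover, it has an antichain $S$ with $|S|>|P_\beta(S)|$. From the common state $e_j$, $j\in S$, the uncontrolled state remains equal to $e_j$ on $S$. Lemma~\ref{lem:obstruction}(2) now gives necessity in Theorem~\ref{thm:approx}(2). Together with Corollary~\ref{cor:chains}, this proves the first assertion of Theorem~\ref{thm:hard}.

By Lemma~\ref{lem:dilworth}, all the conditions in Theorems~\ref{thm:main} and~\ref{thm:approx} can be checked in polynomial time by graph search and bipartite matching.

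\subsection{A reference family}\label{subsec:ref}
We now assume item~(3) of Theorem~\ref{thm:main}. The construction has two stages. We first extend the mechanism of example~(b), which lets inputs pass through part of the graph without moving its average. We then modify that part so that its average can be controlled as well.

Call a constant pair in $\V(G)$ a \emph{type}. Given finitely many types $(A_k,B_k)$, partition $\Sigma$ into sets $\Sigma_k$ of positive measure, and put $(A,B)=(A_k,B_k/\mu(\Sigma_k))$ on $\Sigma_k$. Then $z_k:=\int_{\Sigma_k}x\,d\mu$ satisfies
\begin{equation}\label{eq:types}
\dot z_k=A_kz_k+B_ku,\qquad\bar\chi=\sum_kz_k.
\end{equation}
It suffices to find types for which this sum can be held at zero from all initial values $z_k(0)$.

Match the $\alpha$-nodes to distinct in-neighbors in $\widehat G$. Let $Q$ be the set of nodes matched to inputs, with $h\in Q$ matched to $\beta_{i(h)}$. If $Q=\varnothing$, then $G$ itself satisfies Lin's conditions, and a constant controllable pair suffices. Assume from now on that $Q\neq\varnothing$.

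Let $D$ consist of $Q$ and its successors, and let $R:=V_\alpha\setminus D$. No edge goes from $D$ to $R$. The nodes of $R$ are therefore matched into $R$, and they use up all of $R$. It follows that the nodes of $D\setminus Q$ are matched into $D$. Thus Lin's conditions hold for the subgraph on $R\cup V_\beta$, and for the subgraph on $D$ with a new input attached to each node of $Q$.

Let $J$ be the $|D|\times|Q|$ matrix with columns $e_h$, $h\in Q$. By Lemma~\ref{lem:lin}, there is a type $(A^0,B^0)$ with positive weights on all edges such that, with $M:=A^0_{RR}$,
\begin{enumerate}
\item[(P1)] $M$ is invertible and $(M,B^0_R)$ is controllable;
\item[(P2)] $(A^0_{DD},J)$ is controllable;
\item[(P3)] $M$ and $A^0_{DD}$ have no common eigenvalue.
\end{enumerate}
Invertibility is generic because $R$ is matched onto itself, and (P3) is obtained by rescaling $M$. Conditions on $M$ are void if $R=\varnothing$.

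Let $\eta\in(0,1)$. For $\varepsilon\in\{\pm1\}^m$, put $\Delta_\varepsilon:=\diag(\varepsilon)$. Obtain $[A^\varepsilon\ B^\varepsilon]$ from $[A^0\ \ B^0\Delta_\varepsilon]$ by multiplying each row $h\in Q$ by $1+\eta\varepsilon_{i(h)}$. Define
\[
\Gamma^\varepsilon(s):=(sI-A^\varepsilon)^{-1}B^\varepsilon,\qquad H^0:=2^{-m}\sum_\varepsilon\Gamma^\varepsilon,\qquad\Lambda:=\bigcup_\varepsilon\spec A^\varepsilon_{DD}.
\]

\begin{lemma}\label{lem:W}
For all small $\eta>0$, the set $\Lambda$ is disjoint from $\spec M$, and
\[
H^0_R=0,\qquad(sI-A^0_{DD})H^0_D=JW,
\]
where $W$ is a $|Q|\times m$ rational matrix of full row rank over $\R(s)$.
\end{lemma}

\begin{proof}
The first claim follows from (P3). Next, $\Gamma^\varepsilon_R=(sI-M)^{-1}B^0_R\Delta_\varepsilon$ has mean zero over $\varepsilon$. For $h\notin Q$, row $h$ of $(sI-A^0)\Gamma^\varepsilon$ is $B^0_h\Delta_\varepsilon$, which also has mean zero. For $h\in Q$, this row is
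\[
B_h^0\Delta_\varepsilon+\eta\,\varepsilon_{i(h)}\big(A_h^0\Gamma^\varepsilon+B^0_h\Delta_\varepsilon\big).
\]
Taking its mean as row $h$ of $W$ gives the stated identities.

Let $\Gamma:=(sI-A^0)^{-1}B^0$, and fix a large real $s$. As $\eta\to0$, the expression in parentheses tends to $s\Gamma_h\Delta_\varepsilon$. Hence
\[
\eta^{-1}W_h(s)\longrightarrow s\,\Gamma_{h,i(h)}(s)\,e_{i(h)}^\top.
\]
The coefficient is positive, since $\beta_{i(h)}$ is a predecessor of $h$ and all weights are positive. The indices $i(h)$ are distinct, so the limiting rows are independent.
\end{proof}

Fix such an $\eta$. The free responses that start in $D$ have transforms
\begin{equation}\label{eq:F}
F(s)=\sum_\varepsilon(sI-A^\varepsilon_{DD})^{-1}\xi_\varepsilon,\qquad\xi_\varepsilon\in\R^D.
\end{equation}

\begin{lemma}\label{lem:cancel}
There is an integer $\nu\ge1$ with the following property. For each $F$ of the form~\eqref{eq:F}, there is a real rational vector $U^0$, with poles of order at most $\nu$, such that $F+H^0_DU^0$ is a polynomial.
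\end{lemma}

\begin{proof}
The matrices $A^\varepsilon_{DD}$ and $A^0_{DD}$ differ only in the rows $Q$. Thus $(sI-A^0_{DD})F=\xi+Jw$, where $\xi=\sum_\varepsilon\xi_\varepsilon$ and $w$ is rational. By (P2), we can write $\xi=\sum_k(A^0_{DD})^kJv_k$ as a finite sum. Put $v:=-\sum_ks^kv_k$. Then $\xi+Jv=(sI-A^0_{DD})y$ for a polynomial vector $y$.

By Lemma~\ref{lem:W}, the equation $WU^0=v-w$ has a rational solution, and then $F+H^0_DU^0=y$. Choose $U^0$ for each element of a basis of the finite-dimensional space~\eqref{eq:F}, and extend linearly. This gives a uniform bound $\nu$.
\end{proof}

\subsection{Finalizing the proof of Theorem~\ref{thm:main}}
If $R=\varnothing$, we use the types $(A^\varepsilon,2^{-m}B^\varepsilon)$, for which $H=H^0$. If $R\ne\varnothing$, these types cannot move the average on $R$. We replace them by types with separated spectra on $R$, which imitate the reference family near $\Lambda$.

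\begin{lemma}\label{lem:imitate}
Suppose that $R\ne\varnothing$. There are pairwise disjoint nonempty finite sets $\Theta_\varepsilon\subset(0,\infty)$, and real numbers $\gamma_\theta\ne0$, such that:
\begin{enumerate}
\item the sets $\spec(\theta M)$, $\theta\in\bigcup_\varepsilon\Theta_\varepsilon$, are disjoint from each other and from $\Lambda$;
\item for every $\varepsilon$, the matrix
\[
Z_\varepsilon(s):=\sum_{\theta\in\Theta_\varepsilon}\gamma_\theta(sI-\theta M)^{-1}-(sI-M)^{-1}
\]
vanishes to order at least $\nu+n$ at every point of $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $M$ is invertible, the numbers $\theta=\rho,\rho^2,\dots$ satisfy (1) when $\rho$ is large. Divide them into $2^m$ infinite sets, one for each $\varepsilon$.

Let $j(\theta)$ list the derivatives of orders $0,\dots,\nu+n-1$ of $s\mapsto(sI-\theta M)^{-1}$ at the points of $\Lambda$. This is a rational function of the real variable $\theta$, with values in a finite-dimensional real vector space. It is defined at each $\rho^k$ and at $1$, and $j(1)\ne0$. A linear functional that annihilates $j(\theta)$ for infinitely many $\theta$ also annihilates $j(1)$. Hence $j(1)$ is a finite real linear combination of the values of $j$ on each of the infinite sets. Discard the terms with zero coefficients.
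\end{proof}

For each $\varepsilon$ and each $\theta\in\Theta_\varepsilon$, take the type
\[
\left(\begin{bmatrix}\theta M&0\\A^\varepsilon_{DR}&A^\varepsilon_{DD}\end{bmatrix},\ 2^{-m}\begin{bmatrix}\gamma_\theta B^\varepsilon_R\\|\Theta_\varepsilon|^{-1}B^\varepsilon_D\end{bmatrix}\right).
\]
By~\eqref{eq:types}, $H$ is the sum of the transfer matrices of these types. Therefore
\[
H-H^0=2^{-m}\sum_\varepsilon\begin{bmatrix}I\\(sI-A^\varepsilon_{DD})^{-1}A^\varepsilon_{DR}\end{bmatrix}Z_\varepsilon B^\varepsilon_R,
\]
and this vanishes to order at least $\nu$ on $\Lambda$. All poles of $H$ have order at most $n$. They lie in $\Lambda$ or in $\Lambda':=\bigcup_\theta\spec(\theta M)$, where $\Lambda'=\varnothing$ if $R=\varnothing$.

\begin{proof}[Proof of $(3)\Rightarrow(1)$ in Theorem~\ref{thm:main}]
The $R$-coordinates of each type form a controllable system by (P1), and these systems have disjoint spectra. By the Hautus test, they are simultaneously controllable. Steer all of them to zero at time $T/2$, and restart the clock. The free response of the average now has the transform $\tilde F$ with $\tilde F_R=0$ and $\tilde F_D=F$, for some $F$ of the form~\eqref{eq:F}. Let $U^0$ be given by Lemma~\ref{lem:cancel}.

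Let $u^1$ be the real exponential polynomial whose transform is the sum of the principal parts of $U^0$ at the points of $\Lambda$. Choose $u^2$, supported in $[0,T/2]$, so that $U:=\hat u^1+\hat u^2$ satisfies
\[
U-U^0\text{ vanishes to order $n$ on }\Lambda,\qquad U\text{ vanishes to order $n$ on }\Lambda'.
\]
These conditions prescribe finitely many integrals $\int_0^{T/2}t^ke^{-\lambda t}u^2(t)\,dt$. They can be met because the functions $t^ke^{-\lambda t}$ are linearly independent. They are invariant under complex conjugation, so $u^2$ can be taken real.

With the input $u^1+u^2$, the transform of the average is
\[
\tilde F+HU=(\tilde F+H^0U^0)+(H-H^0)U^0+H(U-U^0).
\]
Each term on the right is holomorphic at the points of $\Lambda$. The left side is holomorphic elsewhere, since $U$ cancels the poles in $\Lambda'$. Thus the transform is entire.

After time $T/2$ on the new clock, the input is an exponential polynomial. By~\eqref{eq:types}, so is the average. Hence the average is an exponential polynomial plus a compactly supported function. The transform of a nonzero exponential polynomial has a pole, so this exponential polynomial is zero. On the original clock, $\bar\chi(t)=0$ for all $t\ge T$.
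\end{proof}

\subsection{Extension from the core}
We next prove sufficiency in Theorem~\ref{thm:approx}. In case~(1), Theorem~\ref{thm:main} gives an averaged holdable pair $(A^*,B^*)\in\V(G^*)$. In case~(2), Corollary~\ref{cor:chains} gives one that is averaged holdable from common states.

In both cases, we may assume that there is a set $\Sigma_0\subseteq\mathcal O$ of positive measure on which $B^*=0$ and $A^*$ is constant, with positive weights on all edges between $\alpha$-nodes of the core. This is trivial if $V_\alpha^*=\varnothing$. Otherwise, in case~(1), acyclicity forces $Q\ne\varnothing$ and $R=\varnothing$, and we add a type $(A^\varepsilon,0)$. Its state in~\eqref{eq:types} can be merged with that of $(A^\varepsilon,2^{-m}B^\varepsilon)$, so holdability is unaffected. In case~(2), we leave part of $\mathcal O$ unused. On equal pieces of this part, we place the conjugates of the adjacency matrix by all sign matrices, with $B^*=0$. This changes neither $\Phi$ nor $H$.

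Sufficiency now follows from the next proposition.

\begin{proposition}
If $G$ is accessible, there is a pair in $\V(G)$ with the following properties.
\begin{enumerate}
\item Its core averages equal those of $(A^*,B^*)$ for every profile and input.
\item Let $0<T<T'$. Let $\mathcal U$ consist of the integrable inputs supported in $[0,T]$ with $\int t^ku(t)\,dt=0$ for $0\le k<n$. From the zero profile, these inputs leave the core averages at zero for $t\ge T$. The remaining averages that they produce are dense in $C([T,T'];\R^{V_\alpha\setminus V_\alpha^*})$.
\end{enumerate}
\end{proposition}

Indeed, take an input that holds the core averages at zero from time $T$ on. Then add an element of $\mathcal U$ that approximately cancels the other averages on $[T,T']$.

\begin{proof}
Assume that $V_\alpha\ne V_\alpha^*$, as otherwise $(A^*,B^*)$ itself works. For $\theta>0$, define a type $(A^{(\theta)},B')$ as follows. The core block of $A^{(\theta)}$ is the value of $A^*$ on $\Sigma_0$. Edges between non-core nodes have weight $\theta$, and all remaining edges have weight $1$.

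For each non-core node $\alpha_h$, choose an input $\beta_{i_h}$ with arbitrarily long walks to $\alpha_h$, and put
\[
g_{h,\theta}(s):=e_h^\top(sI-A^{(\theta)})^{-1}B'e_{i_h}.
\]
The coefficient of $s^{-\ell}$ is the total weight of the walks of length $\ell$ from $\beta_{i_h}$ to $\alpha_h$. All but at most $n$ edges of such a walk join non-core nodes. Hence the coefficients have exponential growth rate $\theta\rho_h$, where $\rho_h>0$ does not depend on $\theta$. This rate is the largest modulus of a pole of $g_{h,\theta}$, and all poles lie in $\theta\spec A^{(1)}$.

We use the integer index $h$ as a radius. For $r=1,2,\dots$, define $\theta_{h,r}$ by $\theta_{h,r}\rho_h=h+\kappa/r$. Choose $\kappa\in(0,1)$ so small that every pole of $g_{h,\theta_{h,r}}$ of nonmaximal modulus lies in $|s|<h$.

Partition $\Sigma_0$ into sets $\Sigma_{h,r}^+$ and $\Sigma_{h,r}^-$, each of measure $p_{h,r}/2>0$. Let $\Delta$ be the sign matrix with $+1$ in position $h$ only. On these two sets, use respectively
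\[
\big(A^{(\theta_{h,r})},\ B'e_{i_h}e_{i_h}^\top\big)\quad\text{and}\quad\big(\Delta A^{(\theta_{h,r})}\Delta,\ \Delta B'e_{i_h}e_{i_h}^\top\big).
\]
Outside $\Sigma_0$, extend $(A^*,B^*)$ by zeros. The core block of $A$ is $A^*$ everywhere, and the contributions of $\Sigma^\pm_{h,r}$ to $H$ cancel in every row except $h$. By~\eqref{eq:avg}, this proves~(1). It also gives
\[
H_h=\sum_{r\ge1}p_{h,r}\,g_{h,\theta_{h,r}}\,e_{i_h}^\top.
\]
The coefficients of $g_{h,\theta}$ are nonnegative and nondecreasing in $\theta$. Hence, on each compact subset of $|s|>h$, a tail of this series converges uniformly. It follows that $H_h$ is holomorphic for $|s|>h+\kappa$, and meromorphic for $|s|>h$ with a pole on each circle $|s|=h+\kappa/r$.

The first claim in~(2) holds because the core rows of $K$ are polynomials of degree less than $n$. Suppose that density fails. By the Hahn--Banach and Riesz theorems, there are finite signed measures $\varphi_h$ on $[T,T']$, not all zero, such that the entire function
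\[
\psi(\tau):=\sum_{h\notin V_\alpha^*}\int K_h(t-\tau)\,d\varphi_h(t)
\]
is orthogonal to $\mathcal U$ on $[0,T]$. Thus $\psi$ is a polynomial of degree less than $n$. Put $f_h(s):=\int e^{st}d\varphi_h(t)$ and $\Psi:=\sum_hf_hH_h$. Integrating over a large circle gives
\[
\psi(\tau)=\frac1{2\pi\mathrm i}\oint e^{-s\tau}\Psi(s)\,ds.
\]
Therefore $\oint s^k\Psi\,ds=0$ for $k\ge n$. The Laurent series of $\Psi$ has only finitely many negative powers, so $\Psi$ extends holomorphically to $\C\setminus\{0\}$.

Take the largest $h$ with $\varphi_h\ne0$. The other terms of $\Psi$ are holomorphic for $|s|>h$. Hence the entire function $f_h$ vanishes at every pole of $H_h$ in this region. These poles form an infinite bounded set, so $f_h=0$ and $\varphi_h=0$, a contradiction.
\end{proof}

\subsection{Exact holding from common states}
It remains to prove the hardness assertion of Theorem~\ref{thm:hard}. We reduce from \textsc{Set Cover}, which is NP-complete~\cite{K}. An instance is a family $\mathcal F$ of subsets of $\{1,\dots,N\}$ and an integer $1\le k\le|\mathcal F|$. The question is whether $k$ members of $\mathcal F$ cover $\{1,\dots,N\}$.

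Put $m:=N+k$. The $\alpha$-nodes are $p_i,q_i$ for $1\le i\le m$, and $a_C,b_C$ for $C\in\mathcal F$. The edges are
\[
\beta_ip_i,\qquad p_ia_C\ \ (i\in C),\qquad p_ib_C\ \ (i>N),\qquad a_Cb_C,\qquad b_Ca_C,\qquad a_Cq_i,
\]
where all indices not otherwise restricted range over all their values. The only cycles are the disjoint two-cycles on $\{a_C,b_C\}$.

\begin{proposition}
This digraph is structurally averaged holdable from common states if and only if $k$ members of $\mathcal F$ form a cover.
\end{proposition}

\begin{proof}
Suppose that distinct sets $C_1,\dots,C_k$ form a cover. For $i\le N$, let $C(i)$ be one of them that contains $i$. The paths
\[
\beta_i\,p_i\,a_{C(i)}\,q_i\quad(i\le N),\qquad\beta_{N+r}\,p_{N+r}\,b_{C_r}\,a_{C_r}\,q_{N+r}\quad(r\le k)
\]
have an acyclic union, on which we use the pair of Corollary~\ref{cor:chains}. For every other set $C$, give $p_mb_C$ and $b_Ca_C$ the weight $1$, and give $a_Cb_C$ a constant weight $c_C>0$, with the $c_C$ distinct. All other weights are zero.

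The averages on these remaining two-cycles obey closed linear equations driven by $\bar\chi_{p_m}=z_{m,1}$. Their eigenvalues $\pm\sqrt{c_C}$ are distinct and nonzero. By the Hautus test, they form a controllable system together with~\eqref{eq:chains}. Steering that system to zero holds all averages at zero.

Conversely, suppose that $(A,B)$ is averaged holdable from common states, and fix $T$. The derivative of $\bar\chi_{p_i}$ is $\E[B_{p_i,i}]u_i$. The coefficient must be nonzero, so every holding input vanishes almost everywhere after $T$. Choose such an input for each common state $e_j$, and collect their transforms as the columns of $U$. Then
\begin{equation}\label{eq:entire}
U\quad\text{and}\quad\Phi+HU\quad\text{are entire.}
\end{equation}

Let $X:=\{q_1,\dots,q_m\}$, and let $U'$ be the $m\times m$ matrix formed by the columns $X$ of $U$. The columns $X$ of $\Phi$ equal $I/s$ in the rows $X$, and zero elsewhere. Thus $H_XU'=\Xi-I/s$ with $\Xi$ entire, and in particular $\det U'\not\equiv0$. Solving the columns $X$ of~\eqref{eq:entire} for $H$ shows that $H$, and then $\Phi$, extend meromorphically to $\C$. Both are holomorphic at infinity, so both are rational.

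Let $c_C(\sigma)$ be the product of the two weights on the cycle $\{a_C,b_C\}$. Since $\Phi_{b_Cb_C}=\E[s/(s^2-c_C)]$ is rational, the moments of $c_C$ satisfy a linear recurrence. Hence $c_C$ takes finitely many values, up to a null set. Call $C$ \emph{selected} if $\mu(c_C=0)>0$. We show that the selected sets form a cover and that there are at most $k$ of them.

Inverting the $2\times2$ blocks shows that the entries of column $i$ of $H$ have the following forms. Here each $w$ denotes some bounded function of $\sigma$.
\[
\begin{array}{c|ccc}
&\text{row }p_i&\text{row }b_C&\text{row }q_j\\\hline
i\le N&\dfrac{\E[w]}{s}&\E\dfrac{w}{s(s^2-c_C)}&\displaystyle\sum_{C\ni i}\E\dfrac{w}{s(s^2-c_C)}\\[3ex]
i>N&\dfrac{\E[w]}{s}&\E\dfrac{w}{s^2-c_C}&\displaystyle\sum_{C}\E\dfrac{w}{s^2(s^2-c_C)}
\end{array}
\]
The entries in the rows $p_j$, $j\ne i$, are zero.

The rows $p_i$ of~\eqref{eq:entire} give $U'(0)=0$. Therefore
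\[
H_X^{-1}=U'(\Xi-I/s)^{-1}=O(s^2)\qquad(s\to0),
\]
so every column of $H_X$ has a pole of order at least two at zero. By the table, every $i\le N$ belongs to a selected set.

Finally, let $Y$ consist of all nodes $p_i$ and $q_i$, and the nodes $b_C$ with $C$ selected. The residue of $\Phi_{YY}$ at zero is triangular when the nodes are ordered as $p$, $b$, $q$. Its diagonal entries are $1$ or $\mu(c_C=0)$, so it has rank $|Y|$. By~\eqref{eq:entire}, its columns lie in the span of the coefficients of the negative powers of $s$ in the Laurent expansions at zero of the columns of $H_Y$. For $i\le N$, only $s^{-1}$ and $s^{-3}$ occur. For $i>N$, only $s^{-1}$, $s^{-2}$, and $s^{-4}$ occur. Thus
\[
2(N+k)+\#\{C: C\text{ selected}\}=|Y|\le2N+3k,
\]
and at most $k$ sets are selected.
\end{proof}

The reduction takes polynomial time, which completes the proof of Theorem~\ref{thm:hard}.

\section{Conclusion}\label{sec:conclusion}

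A sparsity pattern admits an ensemble whose average can be brought to the origin and held there, from every initial profile and with unconstrained inputs, exactly when its input closure satisfies Lin's conditions. For approximate holding on finite intervals, only accessibility and the core matter. From common states, the approximate problem is governed by path covers of the core, while the exact problem is NP-hard.

Our definitions place no bound on the input or on the individual states, and in the construction for Theorem~\ref{thm:main} both may grow while the average stays at zero. It remains open to characterize holding from arbitrary profiles when the input must be bounded, or must vanish after the arrival time. It is also open whether the same criteria hold when $A$ and $B$ are required to be continuous.

\end{document}
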